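# LIMITS ON THE TOP GATE IN LEARNING DEPTH-TWO CIRCUITS FROM A QUANTUM EXAMPLE ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Jackson showed that an OR of terms, or a majority of parities, can be learned in polynomial time from uniform quantum examples. We ask how much the top gate can be changed. Suppose that its output is reversed at $r$ values of the sum of its inputs. For bounded $r$, their algorithm still runs in polynomial time. Assuming a local pseudorandom generator of polynomial stretch that is secure against quantum circuits, we prove that this is the exact limit. If $r$ is unbounded, however slowly it grows, then neither class can be learned to inverse-polynomial error under the uniform distribution in polynomial time, even with quantum membership queries. We also prove, without assumptions, that the correlation property behind their algorithm fails badly when the majority gate has arbitrary weights. There is a threshold of $n$ parities whose correlation with every parity becomes $n^{-\omega(1)}$ once an $o(1)$ fraction of the inputs is deleted.

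**Key words.** quantum example oracle, disjunctive normal form, threshold of parities, symmetric gate, local pseudorandom generator, hardness of learning

**AMS subject classifications.** 68Q32, 68Q12, 68Q17

**1. Introduction.** Jackson's Harmonic Sieve [15] learns DNF under the uniform distribution with membership queries. Bshouty and Jackson [7] showed that quantum examples can replace the queries. Their algorithm also learns $\widehat{PT}_1$, the class of majorities of polynomially many parities. Both classes consist of depth-two circuits whose top gate counts its true inputs and compares the count with a threshold. In this paper we ask what else the top gate may do with the count.

Work since [7] has mostly concerned greater depth. Depth-three circuits can be learned in quasipolynomial time from quantum examples [2], and somewhat faster with membership queries [10]. Hardness under the uniform distribution with membership queries is known for $AC^0$ circuits of large constant depth [17] and for threshold circuits of depth four [18]. Arunachalam, Grilo, and Sundaram [3] obtained quantum hardness results from lattice assumptions, but their result at depth two uses a nonuniform distribution. Daniely and Vardi [8] derived many lower bounds from local pseudorandom generators, including one for depth three under the uniform distribution. Their learner receives only classical random examples.

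Shallow pseudorandom functions that withstand queries are also known under stronger or more specific conjectures [1, 5]. A sufficiently secure one in $ACC^0$, as conjectured in [5], would make an unrestricted symmetric function of terms hard to learn, by the theorem of Beigel and Tarui [4]. That argument does not produce a gate close to OR or majority. We know of no earlier hardness result at depth two, under the uniform distribution and with membership queries, from a standard assumption.

Call a value of the count an *exception* if the output of the top gate is reversed there. Our main result is that the two theorems of Bshouty and Jackson survive a bounded number of exceptions and no more. With $r$ exceptions, their algorithm learns circuits of size $s$ to error $\epsilon$ in time polynomial in $n$, $s^{r+1}$ and $1/\epsilon$. We show that for every $c$ and $\beta>0$ there is a constant $r$ for which no algorithm reaches error $n^{-\beta}$ in time $n^c$. The lower bound allows quantum membership queries and arbitrary circuits as hypotheses. It assumes a quantum-secure pseudorandom generator with constant locality and polynomial stretch. Any such generator will do.

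The difficulty is that a local generator may be wired arbitrarily, and a small circuit cannot store the wiring. We show how to replace the wiring by a few fixed subsets of the input bits, together with a short string that can be checked piece by piece. One count is then enough both to check the string and to evaluate a pseudorandom function.

The other natural way to strengthen a majority gate is to give it arbitrary weights, which yields the class $PT_1$. Bruck [6] showed that every function in this class is noticeably correlated with a parity under the uniform distribution. This fails for some other distributions [11, 21]. But the Harmonic Sieve uses only distributions that give no point much more than its uniform weight, so one might hope that Bruck's bound holds for all of those. Our second result shows, unconditionally, that it can fail for the uniform distribution on a set of density $1-o(1)$. This is a limit on the method, and does not show that $PT_1$ is hard to learn.

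**2. Definitions and Notation.**

**2.1. Circuits with Exceptions.** We write $[k]=\{1,\dots,k\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. The restriction of a string $x$ to the positions in $S$ is $x_S$. Logarithms are to base two.

A *term* is a conjunction of literals. A *signed parity* is a function $\pm\chi_a$, where $\chi_a(x)=(-1)^{a\cdot x}$ and $a$ may be zero. The gates at the bottom of a circuit need not be distinct, and their number is the *size* of the circuit.

A *DNF with $r$ exceptions* consists of a list of terms and a set $B$ of at most $r$ integers. If $N(x)$ terms of the list are satisfied by $x$, its value is
$$\mathbf 1[N(x)>0]\oplus\mathbf 1[N(x)\in B].$$
A *majority of parities with $r$ exceptions* is defined by the same formula, with $N(x)$ the sum of a list of signed parities. We call the two classes $DNF^{[r]}$ and $\widehat{PT}_1^{[r]}$. For $r=0$ they are the classes learned in [7].

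A function is in $PT_1$ with size at most $s$ if it is the sign of a real linear combination of at most $s$ parities that vanishes nowhere on the cube.

**2.2. Learning Models.** The *uniform quantum example oracle* for $f:\{0,1\}^n\to\{0,1\}$ supplies copies of $2^{-n/2}\sum_x|x,f(x)\rangle$. The *quantum membership oracle* is the unitary $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. One call to the second simulates a call to the first [7, Lemma 9].

A *hypothesis* is a classical description of a circuit, which may be a quantum circuit. Its *error* is the probability that its output differs from $f(x)$, over a uniform $x$ and the randomness of the circuit. An algorithm *learns* a class to error $\epsilon$ if, for every target in the class, it outputs a hypothesis of error at most $\epsilon$ with probability at least $2/3$. An algorithm that runs in time $t$ outputs at most $t$ bits.

**2.3. The Spectral Norm.** For a real function $p=\sum_a\hat p(a)\chi_a$, let $L_1(p)=\sum_a|\hat p(a)|$. This norm satisfies $L_1(pq)\le L_1(p)L_1(q)$. It is at most one for a signed parity and for the indicator of a term. In correlations, a Boolean function takes the value $+1$ for true and $-1$ for false.

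**2.4. Local Generators.** Two sequences of random strings indexed by $\lambda$ are *indistinguishable* if every family of quantum circuits of size $\mathrm{poly}(\lambda)$ distinguishes them with advantage $\lambda^{-\omega(1)}$. A string is *pseudorandom* if it is indistinguishable from a uniform string. We call a random function pseudorandom if its entire truth table is. All truth tables to which we apply this term have length $\mathrm{poly}(\lambda)$.

ASSUMPTION 1. *There are constants $\kappa$ and $\tau>0$, and maps $G_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\tau}\rceil}$, such that each output bit depends on at most $\kappa$ input bits and the image of a uniform input is pseudorandom.*

This is the usual assumption of a polynomial-stretch generator in $NC^0$ [14, 16], stated for quantum distinguishers. The main candidates come from Goldreich's function [12]. We do not require that the maps be uniformly constructible.

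We use three standard facts:

1. Applying a circuit of size $\mathrm{poly}(\lambda)$ preserves indistinguishability.
2. Polynomially many independent copies of a pseudorandom string are jointly pseudorandom.
3. For every constant $L$, composing the generator with itself a constant number of times gives a generator with $\lambda^L$ outputs and constant locality.

**3. Learning with a Bounded Number of Exceptions.** The algorithm of [7] depends on the target only through a correlation bound. We use it in the following form.

THEOREM 2 (Bshouty and Jackson [7, Section 5]). *Suppose that for every distribution $D$ on $\{0,1\}^n$ there is a parity $\chi_a$ with $|\mathbf E_D[f\chi_a]|\ge1/W$. Then, given $W$, the function $f$ can be learned to error $\epsilon$ from uniform quantum examples in time $\mathrm{poly}(n,W,1/\epsilon)$.*

A routine calculation extends this to gates with few exceptions.

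LEMMA 3. *Circuits of size $s\ge2$ in $DNF^{[r]}$ or $\widehat{PT}_1^{[r]}$ can be learned to error $\epsilon$ from uniform quantum examples in time $\mathrm{poly}(n,s^{r+1},1/\epsilon)$.*

**Proof:** In both cases $N$ takes integer values in $[-s,s]$, and $L_1(N)\le s$. Let $\Theta$ be the set of integers $\theta\in[-s,s-1]$ for which the top gate has different outputs at $\theta$ and $\theta+1$. Then $|\Theta|\le2r+1$. For one choice of sign,
$$p=\pm\prod_{\theta\in\Theta}(2N-2\theta-1)$$
satisfies $fp\ge1$ everywhere. Also $L_1(p)\le(4s+1)^{2r+1}$. For every distribution $D$,
$$1\le\mathbf E_D[fp]\le L_1(p)\max_a|\mathbf E_D[f\chi_a]|,$$
so Theorem 2 applies with $W=(4s+1)^{2r+1}$. □

**4. A Pseudorandom Function with Few Common Bits.** This section constructs the function that we will hide in a depth-two circuit. Assumption 1 is in force throughout, and $\lambda=2^\ell$.

**4.1. Overview.** An output of a local generator has the form $P(z(y_1),\dots,z(y_k))$, where $z$ is the seed and the $y_j$ are addresses of $\ell$ bits. If we regard $y=(y_1,\dots,y_k)$ as the input, each lookup reads only a small part of it. But only a sparse set of tuples $y$ corresponds to outputs of the generator. A learner that must be accurate on so sparse a set is allowed enough time to memorize it.

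We therefore cover the space of all tuples by translates of the sparse set, using Lautemann's covering argument [19], and give each translate its own seed. Every lookup must now also read the name of the translate. This name is only slightly shorter than $y$, but it is *the same for all $k$ lookups*. So we can treat several names as the addresses of a new tuple and shorten them again.

Arranging these steps in a forest makes the common string short while each lookup still depends on few other input bits. The seeds for one step are generated by the next, as in the construction of Goldreich, Goldwasser, and Micali [13]. The form of the result, local views supplemented by a few common bits, goes back to Valiant's work on depth reduction [22].

**4.2. One Step.**

LEMMA 4. *For every integer $L\ge1$ there is an integer $k>L$ with the following property. For all large $\ell$ there are maps*
$$P_\ell:\{0,1\}^k\to\{0,1\},\qquad \alpha_\ell:(\{0,1\}^\ell)^k\to\{0,1\}^{(k-L)\ell}$$
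*such that, for a uniformly random Boolean function $T$ on $\{0,1\}^{(k-L)\ell}\times[k]\times\{0,1\}^\ell$, the function*
$$y\mapsto P_\ell\big(T(\alpha_\ell(y),1,y_1),\dots,T(\alpha_\ell(y),k,y_k)\big)\tag{4.1}$$
*is pseudorandom.*

**Proof:** Take a generator of constant locality with $\lambda$ inputs and $\lambda^{L+1}$ outputs, and identify its input positions with $\{0,1\}^\ell$. By adding ignored arguments, we may assume that each output applies a predicate to an ordered tuple of exactly $k$ distinct positions, for a constant $k>L$.

Some predicate $P=P_\ell$ is used by at least a $2^{-2^k}$ fraction of the outputs. Discard the other outputs. Color the input positions independently and uniformly with colors in $[k]$, and keep an output only if its $j$th position has color $j$ for every $j$. Some coloring keeps at least $\eta\lambda^{L+1}$ outputs, where $\eta=2^{-2^k}k^{-k}$. Fix such a coloring.

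For large $\ell$, the remaining outputs have distinct tuples, since otherwise two output bits would always be equal. Let $E$ be the set of these tuples, so $|E|\ge\eta\lambda^{L+1}$. Different coordinates of the tuples refer to disjoint parts of the seed. Hence, if $z_1,\dots,z_k$ are independent uniform Boolean functions on $\{0,1\}^\ell$, the string
$$\big(P(z_1(e_1),\dots,z_k(e_k))\big)_{e\in E}\tag{4.2}$$
has the same distribution as the remaining outputs. It is therefore pseudorandom.

For each $u\in\{0,1\}^{(k-L)\ell}$, choose an independent uniform shift $t_u=(t_{u,1},\dots,t_{u,k})\in(\{0,1\}^\ell)^k$. For a fixed $y$,
$$\Pr[\,y\oplus t_u\notin E\text{ for all }u\,]\le\exp\big(-\lambda^{k-L}|E|/\lambda^k\big)\le e^{-\eta\lambda}.$$
There are only $\lambda^k$ tuples $y$. So for large $\ell$ we can fix the shifts so that every $y$ has some $u$ with $y\oplus t_u\in E$. Let $\alpha_\ell(y)$ be the first such $u$.

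The functions $z^u_j(v)=T(u,j,v\oplus t_{u,j})$ are independent and uniform. They define $\lambda^{k-L}$ independent copies of (4.2), one for each $u$. The value of (4.1) at $y$ is entry $e=y\oplus t_u$ of copy $u=\alpha_\ell(y)$. The pair $(u,e)$ determines $y$, so no entry is used twice. Thus the truth table of (4.1) consists of distinct, fixed positions of a pseudorandom string. □

**4.3. A Forest of Steps.**

LEMMA 5. *For every integer $A\ge2$ there are positive integers $K$ and $M$ with the following property. For all large $\ell$, put $\mu=M\ell$ and $m=A\mu$. There are*

1) *sets $S_1,\dots,S_K\subseteq[m]$, each of size at most $\mu$;*

2) *a map $a=(a_1,\dots,a_A):\{0,1\}^m\to\{0,1\}^w$ with $w\le\mu$, where the string $a_i(x)$ depends only on the $i$th group of $\mu$ consecutive bits of $x$;*

3) *a function $Q:\{0,1\}^K\to\{0,1\}$; and*

4) *a joint distribution on functions $T_j:\{0,1\}^{S_j}\times\{0,1\}^w\to\{0,1\}$, for $j\in[K]$,*

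*such that*
$$F(x)=Q\big(T_1(x_{S_1},a(x)),\dots,T_K(x_{S_K},a(x))\big)\tag{4.3}$$
*is pseudorandom. Only the $T_j$ are random.*

**Proof:** Apply Lemma 4 with $L=2A^2$ to obtain $k$. Let $R=\lfloor k/A\rfloor$ and $M=k^R$. Since $k>A$,
$$k/(2A)\le R\le k/A.$$

*The common bits.* Take $A$ complete $k$-ary trees of height $R$. Given $x\in\{0,1\}^m$, label their $Ak^R$ leaves with the consecutive $\ell$-bit blocks of $x$. Put $\ell_i=(k-L)^i\ell$. Label a node of height $i\ge1$ by applying $\alpha_{\ell_{i-1}}$ to the labels of its children, which gives a string of length $\ell_i$. Let $a_i(x)$ be the label of the $i$th root. It depends on the $\mu$ bits at the leaves of that tree. The root labels have total length
$$w=A(k-L)^R\ell=A\mu(1-L/k)^R\le A\mu e^{-A}\le\mu.$$

*The function.* List the internal nodes as $v_1,\dots,v_J$ in order of nondecreasing height. The number $J$ does not depend on $\ell$. Let $V_0$ be the set of leaves, and obtain $V_i$ from $V_{i-1}$ by replacing the children of $v_i$ with $v_i$. Then $V_J$ is the set of roots.

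Let $\Omega_i$ be the set of records that contain

- for each node in $V_i$, an arbitrary string as long as its label; and
- for each $h\le i$, an element of $[k]$ and an arbitrary string as long as the label of a child of $v_h$.

We have $\Omega_0=\{0,1\}^m$. Every record has $O(\ell)$ bits, so $|\Omega_i|=\mathrm{poly}(\lambda)$.

Fix $i\ge1$, and let $\ell'$ be the label length of the children of $v_i$. Collecting the fields shared by $\Omega_{i-1}$ and $\Omega_i$ into a set $\Omega'$, we can write
$$\Omega_{i-1}=\Omega'\times(\{0,1\}^{\ell'})^k,\qquad\Omega_i=\Omega'\times\{0,1\}^{(k-L)\ell'}\times[k]\times\{0,1\}^{\ell'}.$$
For a Boolean function $T$ on $\Omega_i$, define a Boolean function $\mathcal E_iT$ on $\Omega_{i-1}$ by
$$(\mathcal E_iT)(\omega,y)=P_{\ell'}\big(T(\omega,\alpha_{\ell'}(y),1,y_1),\dots,T(\omega,\alpha_{\ell'}(y),k,y_k)\big).\tag{4.4}$$
Let $U_i$ be a uniformly random Boolean function on $\Omega_i$, and set
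$$F=\mathcal E_1\mathcal E_2\cdots\mathcal E_JU_J.$$

*Pseudorandomness.* The table of $\mathcal E_iU_i$ consists of $|\Omega'|$ independent copies of (4.1) with parameter $\ell'$. Since $2^{\ell'}$ is a fixed positive power of $\lambda$, this table is indistinguishable from $U_{i-1}$. Each operator $\mathcal E_h$ acts on truth tables by a circuit of size $\mathrm{poly}(\lambda)$. Hence $\mathcal E_1\cdots\mathcal E_iU_i$ is indistinguishable from $\mathcal E_1\cdots\mathcal E_{i-1}U_{i-1}$. After $J$ such comparisons, $F$ is indistinguishable from $U_0$.

*The local views.* Expand $F(x)$ by (4.4). After $i$ steps it is a fixed function of $k^i$ values of $\mathcal E_{i+1}\cdots\mathcal E_JU_J$, indexed by $(j_1,\dots,j_i)\in[k]^i$. By induction on $i$, the record with this index contains the labels that $x$ gives to the nodes in $V_i$. For each $h\le i$, it also contains $j_h$ and the label that $x$ gives to the $j_h$th child of $v_h$.

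Taking $i=J$, we see that $F(x)$ is a fixed function $Q$ of $K=k^J$ values of $U_J$. An index $j\in[k]^J$ chooses one child of every internal node. The corresponding record is determined by $a(x)$ and the labels of the chosen children.

Let $S_j$ be the set of input positions that lie under at least one chosen child, where a leaf counts as lying under itself. Then $x_{S_j}$ determines the labels of the chosen children. Define $T_j(x_{S_j},u)$ to be the value of $U_J$ on the record formed from $j$, these labels, and root labels $u$. This gives (4.3).

At each of the heights $0,\dots,R-1$, exactly a $1/k$ fraction of the nodes is chosen, and these nodes lie above $m/k$ input positions. Therefore
$$|S_j|\le Rm/k\le m/A=\mu.\qquad\square$$

**5. Hardness with an Unbounded Number of Exceptions.** We now show that the exponent in Lemma 3 must grow with $r$.

THEOREM 6. *Suppose that Assumption 1 holds. For every $c\ge1$ and $0<\beta\le1$ there is a constant $r$ with the following property. For each of the classes $DNF^{[r]}$ and $\widehat{PT}_1^{[r]}$, every quantum algorithm that runs in time $n^c$ fails, for all large $n$, to learn the circuits of size at most $n^\beta$ to error $n^{-\beta}$ under the uniform distribution. This holds even if the algorithm has a quantum membership oracle.*

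A depth-two circuit need not compute the common bits in (4.3). We make them part of its input, where they are correct with inverse-polynomial probability. A wrong value pushes the count above every exception. When the value is right, the count spells out the $K$ lookups in binary, and the exceptions implement $Q$.

To make this precise, fix $A$ and the objects supplied by Lemma 5. For any $G:\{0,1\}^m\to\{0,1\}$, define
$$f_G(x,u)=\begin{cases}G(x)&\text{if }u=a(x),\\1&\text{otherwise.}\end{cases}$$

LEMMA 7. *For large $\ell$ and every function $F$ of the form (4.3), $f_F$ has a circuit of size at most $2^{5\mu}$ in each of $DNF^{[2^K]}$ and $\widehat{PT}_1^{[2^K]}$.*

**Proof:** Split $u$ as $(u_1,\dots,u_A)$, in the same way as $a(x)$, and put
$$N(x,u)=\sum_{j=1}^K2^{j-1}T_j(x_{S_j},u)+2^K\sum_{i=1}^A\mathbf 1[u_i\ne a_i(x)].$$
If $u\ne a(x)$, then $N\ge2^K$ and $f_F=1$. If $u=a(x)$, then $0\le N<2^K$ and $f_F=Q(N)$, where we identify an integer with its binary digits.

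Counting repetitions, $N$ is a sum of at most $(A+1)2^K$ functions with values in $\{0,1\}$. Each depends on at most $2\mu$ variables, and so is a sum of at most $2^{2\mu}$ disjoint terms. Thus $N$ counts the satisfied terms in a list of length at most $(A+1)2^{K+2\mu}$. With the exceptions
$$B=\{\nu:0\le\nu<2^K,\ Q(\nu)\ne\mathbf 1[\nu>0]\},$$
this list computes $f_F$.

Next, multiply any one of these summands by $2^{2\mu}$. The result has at most $2^{2\mu}$ nonzero Fourier coefficients, each an integer of magnitude at most $2^{2\mu}$. It is therefore a sum of at most $2^{4\mu}$ signed parities. It follows that
$$N'=2^{2\mu}(N-2^K+1)$$
is a sum of at most $(A+2)2^{K+4\mu}$ signed parities. This sum is positive exactly when $u\ne a(x)$. With the exceptions
$$B'=\{2^{2\mu}(\nu-2^K+1):0\le\nu<2^K,\ Q(\nu)=1\},$$
it computes $f_F$. Since $A$ and $K$ are constants, both sizes are at most $2^{5\mu}$ for large $\ell$. □

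**Proof of Theorem 6:** Let $A=\lceil12c/\beta\rceil$, take $K$ and $M$ from Lemma 5, and set $r=2^K$. Suppose that a learner succeeds for infinitely many $n$. For such an $n$, let $\ell=\lfloor\beta\log n/(5M)\rfloor$. If $n$ is large, then
$$2^{5\mu}\le n^\beta\le2^{6\mu},\qquad n^c\le2^{6c\mu/\beta}\le2^{m/2},\qquad m+w\le n.$$
Regard $f_G$ as a function of $n$ variables by adding irrelevant ones.

We build a distinguisher whose input is the truth table of a function $G$ on $\{0,1\}^m$.

1. Run the learner for at most $n^c$ steps. Implement the quantum membership oracle for $f_G$ by reversible lookups in the tables of $G$ and $a$. Reject unless the learner outputs a circuit $h$.
2. For each $x\in\{0,1\}^m$, evaluate $h$ once on $(x,a(x))$, with fresh uniform values for the irrelevant variables.
3. Accept if the answer equals $G(x)$ for at least three quarters of the strings $x$.

Both $n$ and $2^m$ are polynomial in $\lambda$, so this is a quantum circuit of size $\mathrm{poly}(\lambda)$.

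Suppose first that $G$ is the function $F$ of Lemma 5. By Lemma 7, $f_G$ is a legal target. With probability at least $2/3$, the error of $h$ is at most $n^{-\beta}\le2^{-5\mu}$. The event $u=a(x)$ has probability $2^{-w}\ge2^{-\mu}$, and conditioning on it leaves $x$ uniform. For such an $h$, the expected fraction of wrong answers in step 2 is therefore at most $2^{-4\mu}$. By Markov's inequality, the distinguisher accepts with probability at least $2/3-o(1)$.

Suppose instead that $G$ is uniform. For a *fixed* circuit $h$, let $\pi(h,G)$ be the probability that steps 2 and 3 accept. The answers of a fixed circuit are independent of $G$, so Hoeffding's inequality gives $\mathbf E_G[\pi(h,G)]\le\exp(-2^m/8)$. There are at most $2^{n^c+1}$ possible descriptions $h$. The acceptance probability is thus
$$\mathbf E_G\sum_h\Pr[h\mid G]\,\pi(h,G)\le\sum_h\mathbf E_G[\pi(h,G)]\le2^{2^{m/2}+1}\exp(-2^m/8)=o(1).$$

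The distinguisher has constant advantage for infinitely many $\ell$, contradicting Lemma 5. □

The sets $B$ and $B'$ do not depend on the random tables. So the lower bound holds even if the learner is told the top gate. Combining Theorem 6 with Lemma 3 gives the exact boundary.

COROLLARY 8. *Suppose that Assumption 1 holds, and let $r(n)$ be any function with nonnegative integer values. For each of $DNF^{[r(n)]}$ and $\widehat{PT}_1^{[r(n)]}$, the following are equivalent:*

1) *the function $r$ is bounded;*

2) *circuits of size $s$ can be learned to error $\epsilon$ from uniform quantum examples in time $\mathrm{poly}(n,s,1/\epsilon)$;*

3) *the same can be done with a quantum membership oracle.*

**Proof:** Lemma 3 shows that 1) implies 2), and simulating the examples shows that 2) implies 3). If 3) holds, then for some $c$ the circuits of size at most $n$ can be learned to error $1/n$ in time $n^c$. By Theorem 6 with $\beta=1$, $r(n)$ is below a fixed constant for all large $n$. □

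**6. Bounded Weights vs. Unbounded Weights.** We turn to $PT_1$. No assumption is needed in this section.

Let $f=\mathrm{sign}(p)$, where $p$ has at most $s$ nonzero Fourier coefficients, the largest of magnitude one. Then $\mathbf E|p|\ge1$ and $|p|\le L_1(p)\le s$. If a set $Z$ omits at most a $1/(2s)$ fraction of the cube, then $\mathbf E[fp\,\mathbf 1_Z]\ge1/2$. So $f$ has correlation at least $1/(2s)$ with some parity on $Z$. This is Bruck's argument [6] with a little room for deletions; compare Servedio and Viola [20]. We show that it cannot be extended to all sets of density close to one.

THEOREM 9. *For infinitely many $n$ there are a function $f$ on $\{0,1\}^n$, of size at most $n$ in $PT_1$, and a set $Z\subseteq\{0,1\}^n$ of density $1-o(1)$, such that*
$$\max_a\big|\mathbf E_{x\in Z}[f(x)\chi_a(x)]\big|\le n^{-\Omega(\log\log n/\log\log\log n)}.$$

The function will oscillate as a weighted sum of the input bits moves across its typical range. We taper the oscillation at the ends of the range so that it has almost no low frequencies. The weights are spread out so that no other frequency correlates with a parity. Oscillation along one direction also underlies the moment-matching examples of [9], and well-distributed weights underlie the separations in [11, 21]. What we need in addition is that the oscillation cover almost the whole cube while the polynomial stays sparse.

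LEMMA 10. *For every integer $d\ge1$ there is a function $h:\mathbf Z\to[-1,1]$, supported on $[-4d,4d+1]$, such that*

1) *$h(t)=(-1)^{\lfloor t/2\rfloor}|h(t)|$ for every $t$;*

2) *$|h(t)|=1$ whenever $|t|\le2d$; and*

3) *$H(\xi)=\sum_th(t)e^{i\xi t}$ satisfies $|H(\xi)|\le8d\,|\sin\xi|^d$ for all real $\xi$.*

**Proof:** Write
$$\Big(\frac{1+y}2\Big)^d\sum_{j=0}^{3d}y^j=\sum_{j=0}^{4d}\phi_jy^j.$$
Each $\phi_j$ is the probability that a binomial variable with parameters $d$ and $1/2$ lies in $[j-3d,j]$. So $0\le\phi_j\le1$, and $\phi_j=1$ for $d\le j\le3d$. Define $h$ by
$$\sum_th(t)z^t=z^{-4d}(1+z)\sum_{j=0}^{4d}\phi_j(-z^2)^j.$$
On $[-4d,4d+1]$ we have $h(t)=(-1)^j\phi_j$ with $j=\lfloor t/2\rfloor+2d$. This gives 1) and 2). For $z=e^{i\xi}$ we have $|(1-z^2)/2|=|\sin\xi|$. Hence $|H(\xi)|\le2(3d+1)|\sin\xi|^d$, which gives 3). □

LEMMA 11. *Let $c$ divide $k$, and let the list $w_1,\dots,w_k$ contain each of $1,\dots,c$ exactly $k/c$ times. If $|\sin\xi|\ge2/c$, then for every $a\in\{0,1\}^k$,*
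$$\Big|\mathbf E_x\big[e^{-i\xi\sum_jw_jx_j}\chi_a(x)\big]\Big|\le e^{-k/32}.$$

**Proof:** The expectation is a product of factors $(1\pm e^{-i\xi w_j})/2$. The squared magnitude of the $j$th factor is at most
$$\frac{1+|\cos\xi w_j|}2\le1-\frac{\sin^2\xi w_j}4.$$
So the product has magnitude at most $\exp(-\frac18\sum_j\sin^2\xi w_j)$. Summing a geometric series gives
$$\sum_{v=1}^c\sin^2v\xi=\frac c2-\frac12\sum_{v=1}^c\cos2v\xi\ge\frac c2-\frac1{2|\sin\xi|}\ge\frac c4.$$
Therefore $\sum_j\sin^2\xi w_j\ge k/4$. □

**Proof of Theorem 9:** For a large integer $C$, set
$$c=2^{C+1},\qquad d=c^4,\qquad k=32Cd,\qquad n=\lceil(8eC)^{4d}\rceil.$$
We work on $\{0,1\}^k$ and add $n-k$ irrelevant variables at the end. A parity that involves an added variable will have correlation zero.

Take the weights of Lemma 11, and let
$$g(x)=\sum_{j=1}^kw_jx_j-\frac{k(c+1)}4.$$
This function is integer-valued and has mean zero. Define
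$$f(x)=\mathrm{sign}\prod_{j=-2d+1}^{2d}\big(2g(x)-4j+1\big).$$
The product never vanishes and has degree at most $4d$ in $x$. It is thus a combination of at most $\sum_{j\le4d}\binom kj\le(ek/4d)^{4d}\le n$ parities.

If $-4d\le g(x)\le4d+1$, then exactly $2d-\lfloor g(x)/2\rfloor$ factors are negative. With $h$ as in Lemma 10, it follows that
$$f(x)\,|h(g(x))|=h(g(x))\quad\text{for every }x.\tag{6.1}$$

By Fourier inversion,
$$\mathbf E[h(g)\chi_a]=\frac1{2\pi}\int_{-\pi}^{\pi}H(\xi)\,\mathbf E[e^{-i\xi g}\chi_a]\,d\xi.$$
Where $|\sin\xi|<2/c$, Lemma 10 bounds the magnitude of the integrand by $8d(2/c)^d=8d\,2^{-Cd}$. Elsewhere, Lemmas 10 and 11 bound it by $8d\,e^{-k/32}\le8d\,2^{-Cd}$. Hence
$$|\mathbf E[h(g)\chi_a]|\le8d\,2^{-Cd}\quad\text{for every }a.\tag{6.2}$$

Form $Z$ by including each $x$ independently with probability $|h(g(x))|$. Every $x$ with $|g(x)|\le2d$ is included. By Hoeffding's inequality, the fraction of the cube outside $Z$ is therefore always at most
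$$2\exp\Big(-\frac{8d^2}{kc^2}\Big)=2\exp\Big(-\frac{c^2}{4C}\Big)=o(1).$$

For fixed $a$, the quantity $\mathbf E_x[f\chi_a\mathbf 1_Z]$ is an average of $2^k$ independent variables, each confined to an interval of length one. By (6.1), its mean is $\mathbf E[h(g)\chi_a]$. It differs from this mean by more than $2^{-k/4}$ with probability at most $2\exp(-2\cdot2^{k/2})$. By a union bound, we can fix $Z$ so that this happens for none of the $2^k$ parities. Since $2^{-k/4}\le2^{-Cd}$ and $Z$ has density at least $1/2$, (6.2) gives
$$\max_a|\mathbf E_{x\in Z}[f\chi_a]|\le18d\,2^{-Cd}.$$

Finally, $\log n=\Theta(d\log C)$ and $\log\log n=\Theta(C)$. The last bound is $n^{-\Omega(C/\log C)}$, as claimed. □

The example also has a consequence under the uniform distribution itself. Many boosting algorithms make progress by reducing a convex loss, such as the exponential, logistic or hinge loss. A large multiple of the polynomial defining $f$ makes each of these losses arbitrarily small. Combinations of polynomial total weight do essentially no better than the zero function.

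COROLLARY 12. *Let $f$ be as in Theorem 9. For every fixed convex $\Phi:\mathbf R\to[0,\infty)$ and every constant $b$, all real functions $q$ with $L_1(q)\le n^b$ satisfy*
$$\mathbf E[\Phi(fq)]\ge\Phi(0)-o(1),$$
*where the expectation is over the whole cube.*

**Proof:** Theorem 9 gives $|\mathbf E_Z[fq]|\le n^b\max_a|\mathbf E_Z[f\chi_a]|=o(1)$. By nonnegativity and Jensen's inequality, $\mathbf E[\Phi(fq)]\ge\Pr[Z]\,\Phi(\mathbf E_Z[fq])$. The claim follows because $\Phi$ is continuous. □

**7. Concluding Remarks.** Under Assumption 1, the learning theorems of Bshouty and Jackson extend to a bounded number of exceptions in the top gate and no further. Quantum examples and quantum membership queries reach exactly the same boundary, although the first oracle cannot simulate the second [7, Theorem 5].

Our lower bound has two quantitative limitations. It needs inverse-polynomial error, because the hard part of the target is the set on which the common bits are correct. We do not know whether these classes can be learned in polynomial time to constant error. Also, the number of exceptions in Theorem 6 grows very rapidly with the exponent $c$. It remains open whether the linear dependence of the exponent on $r$ in Lemma 3 is optimal.

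Theorem 9 rules out a proof that $PT_1$ is learnable by showing that a correlated parity exists under every distribution of bounded density. It does not rule out other algorithms. Whether $PT_1$ can be learned in polynomial time from uniform quantum examples is a question that we leave open.

REFERENCES

[1] B. Applebaum and P. Raykov, *Fast pseudorandom functions based on expander graphs*, in Theory of Cryptography Conference (TCC 2016-B), 2016.

[2] S. Arunachalam, A. Dutt, A. Gheorghiu, and M. de Oliveira, *Learning depth-3 circuits via quantum agnostic boosting*, arXiv:2509.14461.

[3] S. Arunachalam, A. B. Grilo, and A. Sundaram, *Quantum hardness of learning shallow classical circuits*, SIAM J. Comput., 50 (2021).

[4] R. Beigel and J. Tarui, *On ACC*, Comput. Complexity, 4 (1994).

[5] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, and D. J. Wu, *Exploring crypto dark matter: New simple PRF candidates and their applications*, in Theory of Cryptography Conference, 2018.

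[6] J. Bruck, *Harmonic analysis of polynomial threshold functions*, SIAM J. Discrete Math., 3 (1990).

[7] N. H. Bshouty and J. C. Jackson, *Learning DNF over the uniform distribution using a quantum example oracle*, SIAM J. Comput., 28 (1999).

[8] A. Daniely and G. Vardi, *From local pseudorandom generators to hardness of learning*, in Conference on Learning Theory, 2021.

[9] I. Diakonikolas, D. M. Kane, and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, in IEEE Symposium on Foundations of Computer Science, 2017.

[10] A. Gheorghiu, *Efficient agnostic learning of DNFs with queries*, arXiv:2612.45248.

[11] M. Goldmann, J. Håstad, and A. Razborov, *Majority gates vs. general weighted threshold gates*, Comput. Complexity, 2 (1992).

[12] O. Goldreich, *Candidate one-way functions based on expander graphs*, ECCC Report TR00-090, 2000.

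[13] O. Goldreich, S. Goldwasser, and S. Micali, *How to construct random functions*, J. ACM, 33 (1986).

[14] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, *Cryptography with constant computational overhead*, in ACM Symposium on Theory of Computing, 2008.

[15] J. C. Jackson, *An efficient membership-query algorithm for learning DNF with respect to the uniform distribution*, J. Comput. System Sci., 55 (1997).

[16] A. Jain, H. Lin, and A. Sahai, *Indistinguishability obfuscation from well-founded assumptions*, in ACM Symposium on Theory of Computing, 2021.

[17] M. Kharitonov, *Cryptographic hardness of distribution-specific learning*, in ACM Symposium on Theory of Computing, 1993.

[18] M. Krause and S. Lucks, *Pseudorandom functions in $TC^0$ and cryptographic limitations to proving lower bounds*, Comput. Complexity, 10 (2001).

[19] C. Lautemann, *BPP and the polynomial hierarchy*, Inform. Process. Lett., 17 (1983).

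[20] R. A. Servedio and E. Viola, *On a special case of rigidity*, ECCC Report TR12-144, 2012.

[21] A. A. Sherstov, *The hardest halfspace*, arXiv:1902.01765.

[22] L. G. Valiant, *Graph-theoretic arguments in low-level complexity*, in Mathematical Foundations of Computer Science, 1977.
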